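# On the Forecast Horizon of Extended Dynamic Mode Decomposition for Quantized Integrable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) acquires a bias of order $\epsilon^2$ when its data are dither quantized at resolution $\epsilon$. This letter determines how much a better dictionary, or a better quantizer, can improve the resulting forecasts. We work in the large data regime, for integrable systems with nondegenerate twist that are sampled from an invariant density. The frictionless pendulum is the basic example. Under dither quantization, every dictionary has forecast bias at least a constant times $\min\{1,\epsilon^2H^3\}$ over $H$ steps, and this order is attained when the density is sufficiently regular. With $b$ bits per coordinate and a fixed small error tolerance, the longest horizon has exact order $2^{2b/3}$. We then optimize over all memoryless quantizers, randomized or not. In state dimension $n$, the longest horizon has exact order $2^{b(2n+4)/(n+3)}$, which is $2^{8b/5}$ for the pendulum. The quantizer attaining it is built from return-time towers and depends on the system.

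**Index Terms:** System identification, EDMD, quantization, lower bounds.

## I. Introduction

Koopman models are usually identified in order to be iterated. EDMD [1] fits a matrix that advances a dictionary of observables by one step, and it forecasts with the powers of that matrix. With exact and abundant data, a rich enough dictionary makes these forecasts accurate over any fixed horizon [2].

Maity and Goswami [3] asked what happens when the data pass through a dither quantizer of resolution $\epsilon$. They bound the change in the EDMD matrix by $O(\epsilon)$ for finite data, and they identify regularization terms of size $O(\epsilon^2)$ for large data. They examine the forecast error numerically and suggest that a suitable dictionary can lessen the effect of quantization. Companion papers treat linear observables [4] and controlled systems [5], and the bias caused by sensor noise is studied in [6], [7]. These analyses fix the dictionary and the measurement model. They leave open how much can be gained by optimizing the two.

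In this letter we answer that question, up to constant factors, for integrable systems with twist and stationary data in the large data regime.

1. With $b$-bit dither quantization, the best dictionary forecasts accurately for order $2^{2b/3}$ steps (Theorem 1). The limit holds for dictionaries of any size and regularity, including those tailored to the system and to $b$. In particular, no dictionary makes the forecast bias $o(\epsilon^2)$.
2. With $d$ degrees of freedom and an arbitrary memoryless quantizer, order $H^{d+d/(2d+2)}$ quantization levels are necessary and sufficient to forecast accurately for $H$ steps (Theorem 2).

The first exponent has a known counterpart in fluid mechanics. A shear flow with diffusivity $\epsilon^2$ dissipates a passive scalar in time $\epsilon^{-2/3}$ [8]. For maps interleaved with a prescribed smoothing operator, dissipation times are estimated in [9], [10], and we borrow the energy method of that literature. EDMD also inserts a projection at every step, and the user is free to design it. The new content of Theorem 1 is that no projection helps.

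The lower bounds closest to Theorem 2 are those of Hauser and Hölz [11]. They bound the model dimension needed for a given horizon, using measure-theoretic entropy for partitions and approximation entropy for general subspaces. Our systems have zero entropy, and $n(H+1)$ unquantized observables forecast their state exactly for $H$ steps. Neither entropy nor a dimension count can therefore give the superlinear bound $H^{5/4}$ that we obtain for the pendulum. Our matching construction uses Kakutani's towers [12]. It is related to the periodic approximations of [13], which were applied to Koopman spectra in [14]. To our knowledge, both halves of Theorem 2 are new.

Section II reviews the background and Section III defines the horizon. Section IV states the results, Section V applies them to the pendulum, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm, or the Lebesgue measure of a set. For a random vector, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(s)=\exp(2\pi\mathrm i s)$, and $|z|_{\mathbb T}$ is the sup-norm distance from $z$ to the integer lattice. The $t$-th iterate of $f$ is $f^t$. Positive constants $c,C$ may change from line to line. They depend only on the system and the sampling law unless a further dependence is shown. The symbol $\asymp$ means equality up to constant factors.

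## II. Background

### A. Quantization

An *$M$-level memoryless quantizer* is a measurable map $q(x,w)\in\{1,\dots,M\}$. The seed $w$ is drawn afresh for each sample, independently of the states, and is known to the receiver. The received datum is
$$y=(q(x,w),w).$$
This includes deterministic vector quantizers with cells of any shape.

Let $\mathcal Q$ round each coordinate to the midpoint of its cell in a uniform grid with $2^b$ cells per coordinate. The range is fixed, so the cell width is $\epsilon\asymp2^{-b}$, and $M=2^{nb}$. *Dither quantization*, as used in [3], takes $w$ uniform on $[-\epsilon/2,\epsilon/2)^n$ and decodes
$$\tilde x=\mathcal Q(x+w)-w.$$
We assume that the quantizer does not saturate. The error $e=\tilde x-x$ is then uniform on that cube and independent of $x$ [15]. The value $\tilde x$ determines both $w$ and the transmitted word, so we identify $y$ with $\tilde x$ for this quantizer. *Plain rounding* means $\tilde x=\mathcal Q(x)$.

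### B. EDMD in the Large Data Regime

Let $x_{t+1}=f(x_t)$ preserve a probability measure $\mu$ on $\mathbb R^n$. Draw $x\sim\mu$, and let $y,y'$ be the data received for $x,f(x)$. A *dictionary* is a vector $\varphi(y)\in\mathbb C^N$ of square-integrable functions that are linearly independent in $L^2$. The EDMD matrix is
$$\tilde{\mathcal K}=\mathbb E[\varphi(y')\varphi(y)^*]\;\mathbb E[\varphi(y)\varphi(y)^*]^{-1}.\tag{1}$$
By the strong law of large numbers, (1) is the almost sure limit of the least-squares fit to many independent trajectories of fixed length started from $\mu$.

Given a *readout* $W\in\mathbb C^{n\times N}$, the forecast of $f^t(x)$ is
$$g_t(y)=W\tilde{\mathcal K}^t\varphi(y).\tag{2}$$
We allow every $W$, including the least-squares readout.

## III. Problem Statement

Define the mean and the variance of the forecast by
$$u_t(x)=\mathbb E[g_t(y)\mid x],\qquad v_t=\|g_t(y)-u_t(x)\|^2.$$
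Over a horizon $H\ge1$, the *bias* $B(H)$ and the *total error* $R(H)$ are given by
$$B(H)^2=\frac1{H+1}\sum_{t=0}^H\|u_t-f^t\|^2,\qquad R(H)^2=\frac1{H+1}\sum_{t=0}^H\|g_t(y)-f^t(x)\|^2.$$
Jensen's inequality gives $B\le R$. Our main lower bounds concern $B$ and our constructions control $R$, so the horizon laws hold for either metric.

For a tolerance $\delta>0$, let $H_\delta(q)$ be the supremum of those $H$ for which some dictionary and readout achieve $R(H)\le\delta$ with the quantizer $q$. Let $H^*_\delta(M)$ be the supremum of $H_\delta(q)$ over all $M$-level memoryless quantizers. Our goal is to find the orders of these two quantities.

Without quantization the horizon is infinite. A dictionary spanning the components of $f^0,\dots,f^H$ gives zero error up to time $H$.

## IV. EDMD Forecasts with Quantized Data

**Assumption 1 (Integrability and twist).** We have $n=2d$. There are an open set $\Omega\subset(0,1)^d$ and a smooth diffeomorphism $X$ from $\Omega\times\mathbb T^d$ onto an open subset of $\mathbb R^n$ such that
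$$f(X(a,\theta))=X(a,\theta+a).$$

**Assumption 2 (Stationary data).** The measure $\mu$ is the image under $X$ of $\rho(a)\,da\,d\theta$. The density $\rho$ is bounded, has compact support in $\Omega$, and is bounded below by a positive constant on an open ball $\Omega_*$.

Assumption 1 describes action-angle coordinates in which the frequency vector $a$ labels the invariant tori. This is the usual nondegeneracy condition for an integrable Hamiltonian system.

### A. An Energy Balance

Both lower bounds start from the following identity, which needs only the invariance of $\mu$.

**Lemma 1.** For every memoryless quantizer, dictionary and readout, and every $t\ge1$,
$$\Lambda_t:=\|u_{t-1}\|^2-\|u_t\|^2=\|u_{t-1}\circ f-u_t\|^2+2v_t.\tag{3}$$

*Proof.* By (1), the residual $\varphi(y')-\tilde{\mathcal K}\varphi(y)$ is orthogonal to every component of $\varphi(y)$. Multiplying by $W\tilde{\mathcal K}^{t-1}$ shows that $g_{t-1}(y')-g_t(y)$ is orthogonal to $g_t(y)$. Since $y$ and $y'$ are independent given $x$,
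$$\langle u_{t-1}\circ f,u_t\rangle=\langle g_{t-1}(y'),g_t(y)\rangle=\|g_t\|^2=\|u_t\|^2+v_t.$$
Now expand $\|u_{t-1}\circ f-u_t\|^2$ and use $\|u_{t-1}\circ f\|=\|u_{t-1}\|$. ∎

The norm $\|f^t\|$ of the true state is constant in time. An accurate model can therefore afford only a small total loss $\sum_t\Lambda_t$.

### B. Dither Quantization

**Theorem 1 (Best dictionary).** Under Assumptions 1 and 2, there are $c,C>0$ such that the following hold for dither quantization, all sufficiently large $b$, and all $H\ge1$.

(a) Every dictionary and readout satisfy
$$B(H)\ge c\min\{1,\epsilon^2H^3\}.$$

(b) The polynomial dictionary of sufficiently high degree (depending on $b$ and $H$), with the readout $g_0(\tilde x)=\tilde x$, satisfies $R(H)\le C\epsilon H^{3/2}$. If $\sqrt\rho$ is Lipschitz, it also satisfies $B(H)\le C\epsilon^2H^3$.

Consequently, $H_\delta(\mathrm{dither})\asymp2^{2b/3}$ as $b\to\infty$, for each fixed $\delta\in(0,c)$.

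*Proof.* See Appendix A. ∎

At $H=1$, part (a) shows that the order $\epsilon^2$ found in [3] cannot be removed from the forecast by choosing the lifting functions. The factor $H^3$ arises because $f^t$ oscillates on the spatial scale $1/t$. Any model that follows it loses energy of order $\epsilon^2t^2$ at step $t$.

The predictor in [3] is trained on quantized data but started from the exact state. The next result shows that this does not lengthen the horizon. Under a mild condition, neither does removing the dither.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $b$ be sufficiently large.

(a) Consider dither quantization and any dictionary on $\mathbb R^n$ that contains the state, with $g_0(\tilde x)=\tilde x$. If
$$\frac1{H+1}\sum_{t=0}^H\|g_t(x)-f^t(x)\|^2\le c,$$
then $H\le C\,2^{2b/3}$.

(b) Suppose that all entries of $Df$ are nonzero at some point of $X(\Omega_*\times\mathbb T^d)$. Then Theorem 1(a) and the bound on $R(H)$ in Theorem 1(b) also hold for plain rounding.

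*Proof.* See Appendix B. ∎

**Remark 1.** These limits concern the iterated one-step fit (1)–(2). They do not apply to bias-corrected estimators, such as the one proposed in [3]. The exact map applied to $\tilde x$ has error $O(\epsilon t)$ and so remains accurate for order $2^b$ steps.

### C. Arbitrary Memoryless Quantizers

**Theorem 2 (Best quantizer and dictionary).** Let Assumptions 1 and 2 hold, and put
$$\gamma=d+\frac d{2d+2}.$$

(a) There are $\delta_0,c>0$ with the following property. If an $M$-level memoryless quantizer, a dictionary and a readout achieve $B(H)\le\delta_0$, then $M\ge cH^\gamma$.

(b) For every $\delta>0$ and $H\ge1$, there are a deterministic quantizer with $M\le C_\delta H^\gamma$, a dictionary with $N\le C_\delta H^d$, and a readout such that $\|g_t(y)-f^t(x)\|\le\delta$ for all $0\le t\le H$. All three depend on the system.

Consequently, for each fixed $\delta\in(0,\delta_0]$ and as $M\to\infty$, we have $H^*_\delta(M)\asymp M^{1/\gamma}$. In terms of the word length,
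$$H_\delta^*(2^{nb})\asymp2^{\,b(2n+4)/(n+3)}.$$

*Proof.* See Appendices C and D. ∎

The two terms of $\gamma$ have different origins. Any predictor must resolve the frequency to within $1/H$, which accounts for $H^d$ levels. A predictor that knew $f$ would then need only boundedly many levels for the angle. EDMD needs $H^{d/(2d+2)}$ of them, because (3) forces the quantized angle to advance almost rigidly from one sample to the next.

**Remark 2.** The quantizer in part (b) uses the coordinates $X$. It shows that part (a) is sharp, but it is not a procedure for an unknown system. Its cells are the levels of a bounded number of towers in each frequency band. On each tower the dictionary rotates by roots of unity, which makes the EDMD matrix exactly diagonal.

## V. Example: The Pendulum

Consider
$$\dot x_1=x_2,\qquad\dot x_2=-\sin x_1,$$
sampled with a fixed period $0<\Delta t<\pi/2$. This is the first example of [3] with its small negative damping set to zero. Let $\mu$ be uniform on the oscillations about the origin whose energy $\mathcal E=x_2^2/2+1-\cos x_1$ lies in $[\mathcal E_1,\mathcal E_2]$, where $0<\mathcal E_1<\mathcal E_2<2$.

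The period of oscillation is
$$P(\mathcal E)=4\int_0^{\pi/2}\Big(1-\tfrac{\mathcal E}2\sin^2s\Big)^{-1/2}ds.$$
It exceeds $2\pi$ and has a positive derivative, so $a=\Delta t/P(\mathcal E)$ is a valid coordinate. Let $X(a,\theta)$ be the point reached from $(0,\sqrt{2\mathcal E})$ after time $\theta P(\mathcal E)$. The area element is $P\,d\mathcal E\,d\theta$, and Assumptions 1 and 2 follow.

The product of the entries of $Df$ is real analytic. It is nonzero at the origin, where $Df$ is a rotation through the angle $\Delta t$. It is therefore nonzero on a dense set, and Proposition 1(b) applies.

For a fixed small tolerance and the best dictionary, we obtain:

| Quantizer | Order of the longest horizon | Bits per coordinate for horizon $H$ |
|---|---|---|
| Uniform with dither | $2^{2b/3}$ | $\frac32\log_2H+O(1)$ |
| Plain rounding | $2^{2b/3}$ | $\frac32\log_2H+O(1)$ |
| Best memoryless | $2^{8b/5}$ | $\frac58\log_2H+O(1)$ |

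Thus the scheme of [3] needs asymptotically $12/5$ times the optimal word length on this system, even with its best dictionary.

## VI. Conclusions

For integrable systems with twist and stationary data, we found the exact order of the large data EDMD horizon, both under dither quantization and under the best memoryless quantizer. No choice of lifting functions takes the dithered horizon beyond order $2^{2b/3}$, whereas a change of quantizer raises the exponent. The lower bounds use an invariant density, so they do not cover the transient data in the experiments of [3]. It remains open whether a quantizer chosen without knowledge of the system can beat the exponent $2/3$.

## Appendix

### A. Proof of Theorem 1

Since $f^t(X(a,\theta))=X(a,\theta+ta)$, on a fixed neighborhood of $\operatorname{supp}\mu$ we have
$$|Df^t|\le Ct,\qquad|D^2f^t|\le Ct^2\qquad(t\ge1).\tag{4}$$
Write $\beta_t=\|u_t-f^t\|$, and let $p_\mu$ be the Lebesgue density of $\mu$.

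**Part (a).** *Step 1: $f^t$ oscillates on the scale $1/t$.* Take any point of $X(\Omega_*\times\mathbb T^d)$. There is a coordinate unit vector $\iota$ with $\partial_\iota a\ne0$ at that point. Choose a cube $Q$ around the point on which $p_\mu\ge c$ and $|\partial_\iota a|\ge c$. Let $Q_1\subset Q_2$ be the concentric cubes with $1/2$ and $3/4$ of its side length.

On $Q$,
$$\partial_\iota f^t=DX(a,\theta+ta)\,(\partial_\iota a,\ \partial_\iota\theta+t\,\partial_\iota a).$$
The inverse of $DX$ is bounded, and the last vector has norm at least $\max\{c,ct-C\}$. Hence $|\partial_\iota f^t|\ge ct$ for all $t\ge1$. By (4) and Taylor's formula, there is a small constant $s_0>0$ such that $Q_1+s_0\iota\subset Q_2$ and
$$|f^t(x+s_0\iota/t)-f^t(x)|\ge c\qquad(x\in Q_1,\ t\ge1).\tag{5}$$

*Step 2: oscillation costs energy.* The value $u_t(x)$ is the mean of $g_t$ on the cube of side $\epsilon$ centered at $x$. Let $\sigma_t(x)^2$ be its variance on that cube, so that $v_t=\int\sigma_t^2\,d\mu$.

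If $|x-x'|_\infty\le\epsilon/2$, the two cubes share at least a fraction $2^{-n}$ of their volume. Comparing both means with the mean on the overlap gives
$$|u_t(x)-u_t(x')|\le2^{n/2}\big(\sigma_t(x)+\sigma_t(x')\big).\tag{6}$$
Split the shift $s_0\iota/t$ into $\lceil2s_0/(\epsilon t)\rceil$ equal steps and apply (6) to each. Since $v_t\le\Lambda_t$,
$$\|u_t(\cdot+s_0\iota/t)-u_t\|_{L^2(Q_1,dx)}\le C\Big(1+\frac1{\epsilon t}\Big)\sqrt{\Lambda_t}.\tag{7}$$
By (5), the left side is at least $c-C\beta_t$. So there is $c_1>0$ such that
$$\beta_t\le c_1\quad\Longrightarrow\quad\Lambda_t\ge c\min\{1,\epsilon^2t^2\}.\tag{8}$$

*Step 3: summation.* Put $B=B(H)$. We may assume $B\le c_1/4$, since otherwise (a) holds. Each of $[0,H/3]$ and $[2H/3,H]$ contains at least $(H+1)/3$ integers. They therefore contain times $t_0$ and $t_1$, respectively, with $\beta_{t_0},\beta_{t_1}\le\sqrt3B$. Since $\|f^{t_0}\|=\|f^{t_1}\|$,
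$$\sum_{t_0<t\le t_1}\Lambda_t=\|u_{t_0}\|^2-\|u_{t_1}\|^2\le CB.$$
All terms are nonnegative by (3). The sum includes every integer in $(H/3,\lceil2H/3\rceil]$, and there are at least $H/3$ of these. At most $(H+1)B^2/c_1^2\le H/8$ of them have $\beta_t>c_1$. Applying (8) to the others gives $CB\ge cH\min\{1,\epsilon^2H^2\}$, which proves (a).

**Part (b).** Define $Sh=\mathbb E[h(y)\mid x]$, with adjoint $S^*F=\mathbb E[F(x)\mid y]$, and let $UF=F\circ f$. If $\Pi$ is the orthogonal projection onto the span of the dictionary, (1) gives
$$g_t=\Pi S^*US\,g_{t-1}$$
componentwise. The law of $\tilde x$ has compact support, so for polynomial dictionaries $\Pi\to I$ strongly as the degree grows. For fixed $b$ and $H$, it thus suffices to prove the bounds with $\Pi=I$ and then double the constants.

Put $A=SS^*$, so that $0\le A\le I$. Then $z_t=u_t-f^t$ satisfies $z_0=0$ and
$$z_t=AUz_{t-1}-(I-A)f^t.\tag{9}$$
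The row operator $(A^{1/2},(I-A)^{1/2})$ has norm one. Hence $\|z_t\|^2\le\|z_{t-1}\|^2+m_t$, where
$$m_t=\langle f^t,(I-A)f^t\rangle=\|f^t(x)-\mathbb E[f^t(x)\mid y]\|^2\le\|f^t(x)-f^t(\tilde x)\|^2\le C\epsilon^2t^2.$$
It follows that $\|z_t\|\le C\epsilon t^{3/2}$. For $t\ge1$ we have $g_t=S^*Uz_{t-1}+S^*f^t$, so
$$\|g_t(y)-f^t(x)\|\le\|z_{t-1}\|+\sqrt{m_t}\le C\epsilon t^{3/2}.$$
The error at $t=0$ is at most $C\epsilon$. This proves the bound on $R(H)$.

Now suppose that $\sqrt\rho$, and hence $\sqrt{p_\mu}$, is Lipschitz. We use the Stein kernel of the uniform law, $\tau(s)=(\epsilon^2/4-s^2)/2$. It satisfies $\tau'(s)=-s$ and vanishes at $\pm\epsilon/2$. Integrating by parts over the noise cube gives
$$\int e_i\,p_\mu(y-e)\,de=-\int\tau(e_i)\,\partial_ip_\mu(y-e)\,de.$$
Thus $\mathbb E[e_i\mid y]=-\mathbb E[\tau(e_i)(\partial_ip_\mu/p_\mu)(x)\mid y]$. Since $0\le\tau\le\epsilon^2/8$ and $\int|\nabla p_\mu|^2/p_\mu=4\int|\nabla\sqrt{p_\mu}|^2<\infty$, we obtain $\|\mathbb E[e\mid y]\|\le C\epsilon^2$.

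Let $x^\circ=y-e^\circ$ be a conditionally independent copy of $x$ given $y$. Then $(Af^t)(x)=\mathbb E[f^t(x^\circ)\mid x]$. Moreover, $|x^\circ-x|\le C\epsilon$ and
$$\mathbb E[x^\circ-x\mid x]=\mathbb E[e-e^\circ\mid x]=-\mathbb E\big[\mathbb E[e\mid y]\,\big|\,x\big].$$
Taylor's formula and (4) give $\|(I-A)f^t\|\le C\epsilon^2t^2$. By (9), $\|z_t\|\le C\epsilon^2t^3$, which proves the bound on $B(H)$. ∎

### B. Proof of Proposition 1

**Part (a).** For $x\in Q_2$ and $|x'-x|_\infty\le\epsilon/2$, inequality (6) gives
$$|g_t(x)-u_t(x)|\le|g_t(x)-u_t(x')|+2^{n/2}\big(\sigma_t(x)+\sigma_t(x')\big).$$
Square this, average over $x'$, and integrate over $x$. The result is $\|g_t-u_t\|^2_{L^2(Q_2,dx)}\le Cv_t$. Hence (7) holds with $g_t$ in place of $u_t$, and (8) holds with $\|g_t(x)-f^t(x)\|$ in place of $\beta_t$.

The count in Step 3 then gives
$$cH\min\{1,\epsilon^2H^2\}\le\sum_{t\ge1}\Lambda_t\le\|u_0\|^2=\|x\|^2.$$
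Therefore $H\le C\epsilon^{-2/3}$.

**Part (b).** Choose $Q$ in Step 1 so that all entries of $Df$ are also bounded away from zero on $Q$. Let $V$ and $V'=V+\epsilon\iota$ be adjacent grid cells in $Q$. In their common face, take a centered segment of length $\epsilon/2$ parallel to another coordinate axis.

Along this segment, each component of $f$ is monotone with speed between $c$ and $C$. For $0<\eta<1$, the points whose images lie within $\eta\epsilon$ of a grid hyperplane therefore have total length at most $C\eta\epsilon$. For a small constant $\eta$, some point of the segment is not among them. A ball of radius $c\epsilon$ around that point lies in $V\cup V'$ and is mapped into a single cell.

On this ball $u_{t-1}\circ f$ is constant, while $u_t$ takes the values $u_t(V)$ and $u_t(V')$ on the two halves. Consequently,
$$\epsilon^n|u_t(V)-u_t(V')|^2\le C\int_{V\cup V'}|u_{t-1}\circ f-u_t|^2\,dx.$$
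Summing over $V$ and using (3) gives $\|u_t(\cdot+s\iota)-u_t\|^2_{L^2(Q_2,dx)}\le C\Lambda_t$ for $0\le s\le\epsilon$. Chaining such shifts proves (7), and the rest of the lower bound is unchanged.

The proof of the bound on $R(H)$ also carries over, now with $\|z_0\|\le C\epsilon$. ∎

### C. Proof of Theorem 2(a)

Expand $X(a,\theta)=\sum_kX_k(a)\chi(k\cdot\theta)$. For fixed $a$, the indices $k$ with $X_k(a)\ne0$ span $\mathbb R^d$. Otherwise $X(a,\cdot)$ would have zero derivative in some direction. By continuity, there are linearly independent $k_1,\dots,k_d\in\mathbb Z^d$, a ball $\Omega_0\subset\Omega_*$, and $\kappa>0$ such that
$$|X_{k_i}(a)|\ge2\kappa\qquad(a\in\Omega_0,\ 1\le i\le d).$$
The map $a\mapsto(k_i\cdot a)_{i\le d}$ is a surjective endomorphism of $\mathbb T^d$, so it preserves Lebesgue measure.

Suppose $B(H)\le\delta_0\le1$. The constants below do not depend on $\delta_0$. We may take $H$ large, because $M\ge1$ covers bounded $H$.

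*Step 1: fixing the seed.* Choose $t_0\le H/3$ with $\|u_{t_0}-f^{t_0}\|\le\sqrt3\delta_0$. By (3), $\|u_t\|\le C$ for $t\ge t_0$, and $\sum_{t>t_0}\Lambda_t\le C$. In particular, $\sum_{t>t_0}v_t\le C$. By Fubini's theorem, there is one seed $w$ for which the functions $h_t(x)=g_t(q(x,w),w)$ satisfy
$$\sum_{t_0<t\le H}\|h_t-u_t\|^2\le C.$$
All the $h_t$ are constant on the cells of one partition into at most $M$ sets. For $t_0<t\le H$ we have $\|h_t\|\le C$. By (3) and the invariance of $\mu$,
$$\sum_{t_0<t<H}\|h_t\circ f-h_{t+1}\|^2\le C.\tag{10}$$

Let $\omega_t$ be the weights on $\mathbb Z$ that are proportional to $(\min\{t-t_0,H-t\})_+$ and sum to one. They satisfy $\omega_t\le C/H$ and $|\omega_t-\omega_{t-1}|\le C/H^2$. Hence
$$\sum_t\omega_t\|h_t-f^t\|^2\le C(\delta_0^2+1/H).\tag{11}$$

*Step 2: approximate eigenfunctions.* Define
$$F(x,s)=\sum_t\omega_t\chi(-ts)h_t(x),\qquad Z_i(x)=F(x,k_i\cdot a(x)).$$
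Shifting the index of summation gives, for every $s$,
$$|F(f(x),s)-\chi(s)F(x,s)|\le\sum_t\omega_t|h_t(f(x))-h_{t+1}(x)|+\sum_t|\omega_{t-1}-\omega_t|\,|h_t(x)|.$$
By (10) and the Cauchy–Schwarz inequality, the first sum has norm at most $CH^{-1/2}$. The second has norm at most $C/H$. Since $a\circ f=a$,
$$\|Z_i\circ f-\chi(k_i\cdot a)Z_i\|\le CH^{-1/2}.\tag{12}$$

By (11), replacing $h_t$ with $f^t$ changes $Z_i$ by at most $C(\delta_0+H^{-1/2})$ in norm. After this replacement, $Z_i$ becomes
$$\sum_kX_k(a)\chi(k\cdot\theta)\,\hat\omega((k-k_i)\cdot a),\qquad\hat\omega(s)=\sum_t\omega_t\chi(ts).$$
Here $\hat\omega(0)=1$, and summation by parts gives $|\hat\omega(s)|\le\min\{1,C/(H|s|_{\mathbb T})\}$. Parseval's identity and dominated convergence yield
$$\|Z_i-X_{k_i}(a)\chi(k_i\cdot\theta)\|\le C\delta_0+o(1)\tag{13}$$
as $H\to\infty$, uniformly over quantizers, dictionaries and readouts.

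*Step 3: each cell serves few frequencies.* Let $r_*=\max_{\operatorname{supp}\mu}|x|$. Call a cell $V$ *active at* $a\in\mathbb T^d$ if
$$\sum_t\omega_t|h_t(V)|^2\le(r_*+1)^2\quad\text{and}\quad|F(V,k_i\cdot a)|\ge\kappa\ \text{ for all }i.$$
Under the first condition,
$$\int_{\mathbb T}|F(V,s)|^2ds=\sum_t\omega_t^2|h_t(V)|^2\le C/H,$$
so $\{s:|F(V,s)|\ge\kappa\}$ has measure at most $C/H$. Each cell is thus active on a set of frequencies of measure at most $CH^{-d}$. If $m(a)$ is the number of cells active at $a$, then
$$\int_{\mathbb T^d}m(a)\,da\le CMH^{-d}.\tag{14}$$

Let $G_a$ be the set of $\theta$ for which the cell of $X(a,\theta)$ is active at $a$, and let $a\in\Omega_0$. Failure of the first condition at $x=X(a,\theta)$ forces $\sum_t\omega_t|h_t(x)-f^t(x)|^2>1$. Failure of the second forces $|Z_i(x)-X_{k_i}(a)\chi(k_i\cdot\theta)|>\kappa$ for some $i$. By (11), (13) and Markov's inequality,
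$$\int_{\Omega_0}(1-|G_a|)\,da\le C\delta_0^2+o(1).\tag{15}$$
Fix $\delta_0$ so that the right side is below $|\Omega_0|/32$ for large $H$.

*Step 4: a typical frequency needs many cells.* Let
$$L=\lfloor c_3H^{d/(2d+2)}\rfloor,\qquad r=c_2L^{-1/d},$$
where $(2c_2)^d<|\Omega_0|/4$ and $c_3$ is chosen below. For fixed $a$, write $Z(\theta)=(Z_i(X(a,\theta)))_{i\le d}$. Let $\Gamma$ be the unitary map that multiplies the $i$-th block by $\chi(k_i\cdot a)$. There is $a\in\Omega_0$ with these four properties:

1. $m(a)\le CMH^{-d}$.
2. $|G_a|\ge7/8$.
3. $\|Z(\cdot+a)-\Gamma Z\|_{L^2(\mathbb T^d)}\le CH^{-1/2}$.
4. $\max_i|\ell k_i\cdot a|_{\mathbb T}\ge r$ for $1\le\ell\le L$.

Indeed, each property fails on less than a quarter of $\Omega_0$. For the first three, this follows from (14), (15) and (12) by Markov's inequality. The fourth fails on a set of measure at most $L(2r)^d=(2c_2)^d$.

Fix this $a$. Telescoping property 3 gives, for $1\le j\le L$,
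$$\|Z(\cdot+ja)-\Gamma^jZ\|_{L^2(\mathbb T^d)}\le CLH^{-1/2}\le\kappa r/2.$$
The last inequality holds for small $c_3$, because $L^{1+1/d}\le c_3^{1+1/d}H^{1/2}$. By Chebyshev's inequality and property 2, for each $j$ the conditions
$$\theta\in G_a,\qquad\theta+ja\in G_a,\qquad|Z(\theta+ja)-\Gamma^jZ(\theta)|\le\kappa r$$
hold on a set of measure at least $1/2$. Some $\theta$ therefore satisfies them for at least $L/2$ indices $j$.

Every block of $Z(\theta)$ has norm at least $\kappa$, and $|\chi(s)-1|\ge4|s|_{\mathbb T}$. By property 4, the points $\Gamma^jZ(\theta)$ are at mutual distance at least $4\kappa r$. The values $Z(\theta+ja)$ at the selected indices are thus distinct.

At fixed $a$, the value of $Z$ depends only on the cell. We have therefore found at least $L/2$ distinct active cells. Property 1 gives $M\ge cH^dL\ge cH^\gamma$. ∎

### D. Proof of Theorem 2(b)

It suffices to treat large $H$, since a model for a longer horizon also serves a shorter one. Fix a small $\eta>0$, depending on $\delta$. Choose $k_0$ so that truncating the Fourier series of $X$ to $|k|_\infty\le k_0$ causes error at most $\eta$ on $\operatorname{supp}\rho\times\mathbb T^d$. A further constant $\eta_1\in(0,1)$, depending on $\eta$ and $k_0$, is fixed in Step 4. Set
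$$L=\lceil C_1H^{d/(2d+2)}\rceil,\qquad r=(\eta L)^{-1/d},\qquad\zeta=\frac{2r}{\eta^2L},$$
with the constant $C_1$ so large that
$$\zeta^2\le\eta_1/H.\tag{16}$$
For large $H$ we have $r<1/6$ and $2L/H\le r$. Let $E=\{\theta:|\theta|_{\mathbb T}<r\}$, which we identify with $(-r,r)^d$.

*Step 1: good frequencies.* Call $a\in\operatorname{supp}\rho$ *good* if the following hold.

- (G1) For every $\theta$, there is $1\le j\le2L$ with $\theta+ja\in E$.
- (G2) $|\ell a|_{\mathbb T}\ge2r$ for $1\le\ell\le\eta^2L$.
- (G3) $|k\cdot a|_{\mathbb T}\ge\eta(4k_0+1)^{-d}$ for $0<|k|_\infty\le2k_0$.

By union bounds, (G2) and (G3) fail on sets of measure at most $4^d\eta$ and $2\eta$.

For (G1) we use a standard Fejér kernel argument. The function $\psi(\theta)=\prod_i(1-|\theta_i|_{\mathbb T}/r)_+$ is positive exactly on $E$. Its Fourier coefficients are nonnegative and sum to one, with $\hat\psi(0)=r^d$. The kernel
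$$\mathcal F(s)=\frac1L\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)\chi(js)$$
is nonnegative, with $\mathcal F(0)=1$ and $\int_{\mathbb T}\mathcal F=1/L$. For all $\theta$,
$$\frac1L\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)\psi(\theta+(L+j)a)\ge r^d-\sum_{k\ne0}\hat\psi(k)\mathcal F(k\cdot a).$$
The last sum has integral at most $1/L$ in $a$. So the right side is positive, and (G1) holds, outside a set of measure at most $1/(Lr^d)=\eta$.

Since $\rho$ is bounded, the states whose frequency is not good form an invariant set of $\mu$-measure at most $C\eta$.

*Step 2: the quantizer.* Partition frequency space into cubes of side $\eta_1/H$, called *bands*. In each band $I$ that contains a good frequency, fix one and call it $a_I$.

Let $x=X(a,\theta)$ with $a\in I$ good. Let $j\ge0$ be the least integer with $\theta_0=\theta-ja\in E$, and let $\ell$ be the first return time of $\theta_0$ to $E$. Both exist by (G1), and $0\le j<\ell$. The quantizer transmits $(I,\ell,j)$. All other states receive one extra symbol.

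There is $p\in\mathbb Z^d$ with $|\ell a-p|_\infty<2r$. Conditions (G1) and (G2) therefore give $\eta^2L<\ell\le2L$. Also $|\ell a_I-p|_\infty<3r<1/2$, so $p$ is determined by $(I,\ell)$. With $\alpha=p/\ell$,
$$|\alpha-a|_\infty\le\zeta,\qquad|\theta-j\alpha|_{\mathbb T}\le3r.\tag{17}$$

We now count the symbols. By (G2), the points $\ell a_I$ are $2r$-separated as $\ell$ ranges over any $\lfloor\eta^2L\rfloor$ consecutive integers. At most $3^d$ of them satisfy $|\ell a_I|_{\mathbb T}<3r$. Hence at most $C\eta^{-2}$ heights $\ell$ occur in a band, each with at most $2L$ levels $j$. In total,
$$M\le C_\delta H^dL\le C_\delta H^\gamma.$$

*Step 3: the EDMD matrix.* For each band whose good states have positive $\mu$-measure, and each $|k|_\infty\le k_0$, define
$$\varphi_{I,k}=\begin{cases}\chi(j\,k\cdot\alpha)&\text{on the symbol }(I,\ell,j),\\0&\text{on the extra symbol and on other bands.}\end{cases}$$
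There are at most $C_\delta H^d$ such functions. On the good states of the band $I$,
$$\varphi_{I,k}(y')=\chi(k\cdot\alpha)\,\varphi_{I,k}(y),\tag{18}$$
where $\alpha$ is the value attached to $y$. This is immediate when $j<\ell-1$. When $j=\ell-1$, the next state is at level zero of some tower, and both sides equal $\chi(k\cdot p)=1$.

Given $(I,\ell)$, the level $j$ is uniform on $\{0,\dots,\ell-1\}$, because the levels of a tower are translates of one another. Let $k\ne k'$ be two of our indices. For large $H$, (G3) and (17) show that $\chi((k-k')\cdot\alpha)$ is an $\ell$-th root of unity other than one. Its powers sum to zero over $j$. By (18), both matrices in (1) are therefore diagonal. So $\tilde{\mathcal K}$ is diagonal, with entries
$$\lambda_{I,k}=\mathbb E[\chi(k\cdot\alpha)\mid a\in I,\ a\text{ good}].$$

For each good $a$, the return map $\theta_0\mapsto\theta_0+\ell a-p$ is a bijection of $E$ and a piecewise translation. It preserves Lebesgue measure, so its mean displacement vanishes. Summing over the levels of the towers gives
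$$\int_{\mathbb T^d}(a-\alpha)\,d\theta=\int_E(\ell a-p)\,d\theta_0=0.\tag{19}$$
Expand $\chi(k\cdot\alpha)$ about $a_I$. By (19), the linear term has mean at most $C_{k_0}\eta_1/H$ in modulus. By (16) and (17), the quadratic remainder obeys a bound of the same form. Thus
$$|\lambda_{I,k}-\chi(k\cdot a)|\le C_{k_0}\eta_1/H\qquad(a\in I).$$
Since $|\lambda_{I,k}|\le1$, it follows that
$$|\lambda_{I,k}^t-\chi(t\,k\cdot a)|\le C_{k_0}\eta_1\qquad(0\le t\le H).\tag{20}$$

*Step 4: the forecast.* Take $X_k(a_I)$ as the column of $W$ indexed by $(I,k)$. At almost every good state,
$$g_t(y)=\sum_{|k|_\infty\le k_0}X_k(a_I)\,\lambda_{I,k}^t\,\chi(j\,k\cdot\alpha).$$
Compare this with $f^t(x)=\sum_kX_k(a)\chi(t\,k\cdot a)\chi(k\cdot\theta)$. By (17), (20) and the choice of $k_0$,
$$|g_t(y)-f^t(x)|\le\eta+C_{k_0}(\eta_1+r+1/H).$$
Choose $\eta_1$ so that $C_{k_0}\eta_1\le\eta$. The right side is then at most $3\eta$ for large $H$.

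The remaining states have measure at most $C\eta$, and on them $g_t=0$ and $f^t$ is bounded. Hence
$$\|g_t(y)-f^t(x)\|\le3\eta+C\sqrt\eta\qquad(0\le t\le H),$$
which is at most $\delta$ for small $\eta$. ∎
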